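# Fast Statistical Rates Imply Online Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online learnability implies statistical learnability, and thresholds show that the converse fails. We prove that the converse holds when statistical learning is fast. If a problem with bounded loss has a proper learner with excess risk $O(1/n)$, or even $o(\log n/n)$, uniformly over distributions, then it admits sublinear regret on every sequence. No convexity, mixability, entropy or stability assumption is made. A counterexample with rate $O(\log^4 n/n)$ shows that the condition is sharp up to a power of the logarithm. For supervised learning with a continuous strictly proper loss, the exact threshold is $n^{-2/3}$. Finally, we characterize the binary classification problems whose Bayes risk is a uniform limit of Bayes risks of problems with rate $O(1/n)$: they are those of finite Littlestone dimension.

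**Keywords:** fast rates, online learning, constrained Bayes risk, proper learning, Littlestone dimension.

## 1 Introduction

Vapnik and Chervonenkis (1971) identified the classes for which independent samples give uniformly reliable risk estimates. Littlestone (1988) identified those that can be learned from an adversarial sequence. An online learner can always be turned into a statistical one (Cesa-Bianchi et al., 2004), but no general conversion goes the other way. Thresholds on the line are easy to learn from a sample, while an adversary performing binary search defeats every learner.

Statistical learning has a dividing line of its own. Some problems have excess risk of order $n^{-1/2}$ after $n$ observations, and others have the *fast rate* $1/n$. This paper shows how the two divisions are related.

### 1.1 Fast Rates in Statistical and Online Learning

For finitely many experts, mixability of the loss characterizes constant regret (Vovk, 1998). Van Erven et al. (2012, 2015) and Mehta and Williamson (2014) set out to characterize fast statistical rates in a similar way, and to connect them with online learning. They showed that the main sufficient conditions used in the two fields essentially coincide. The converse results in this literature concern convexity and uniqueness of the risk minimizer (Lee et al., 1998; Mendelson, 2008; Mehta and Williamson, 2014).

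For infinite classes, those conditions do not yield an online guarantee. Isotonic regression satisfies the central condition of van Erven et al. under every distribution and is statistically learnable, yet its adversarial regret is linear. The connection between the *conditions* therefore leaves a question about the *rates* unanswered:

> Is every problem that can be learned at a fast statistical rate also learnable online?

We know of no earlier answer, and the formulation is ours. The closest results derive online learnability from other premises. Differential privacy is one (Alon et al., 2019; Fioravanti et al., 2024), and for binary classes it is equivalent to online learnability (Bun et al., 2020). In realizable binary classification, exponential rates with distribution-dependent constants are possible exactly when there is no infinite Littlestone tree (Bousquet et al., 2021). Our premise is an ordinary minimax excess risk bound, for an arbitrary bounded loss.

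### 1.2 A Comparison through the Bayes Risk

Let $B(P)$ be the smallest risk attainable in the model class under $P$. This concave function determines the minimax regret, and a fast learner limits how much it can drop when $P$ is perturbed at random. The proof combines these facts in three steps.

(a) Linear regret produces an ordered family of compatible points, with incompatible alternatives branching off it.

(b) A rate faster than $n^{-2/3}$ implies that sorting the two kinds of points cannot lower the Bayes risk.

(c) After sorting, any one alternative can be fitted for free. Choosing the heaviest one in hindsight gains a logarithmic factor, which contradicts the rate.

### 1.3 Contributions

(A) Every bounded problem with proper rate $o(\log n/n)$ is online learnable (Theorem 6.1). The rate $O(\log^4 n/n)$ is not enough (Proposition 3.1).

(B) For continuous strictly proper losses on finitely many labels, the rate $o(n^{-2/3})$ implies online learnability, and $O(n^{-2/3})$ does not (Theorem 7.2).

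(C) A binary class has finite Littlestone dimension if and only if it can be approximated arbitrarily well by problems with rate $O(1/n)$ (Theorem 7.3).

> **Running Example (Introduction).** We follow isotonic regression through the paper. It lies exactly on the boundary in (B). Details are in Appendix A.

## 2 Learning Problems and Their Bayes Risks

A *weight* on a set $\mathcal Z$ is a finitely supported function $w:\mathcal Z\to[0,\infty)$. Its total mass is $|w|$, and it is a *distribution* if $|w|=1$. We write $\langle w,f\rangle=\sum_z w(z)f(z)$. Using only finite supports avoids measurability issues and weakens the hypothesis of the main theorem.

**Definition 2.1 (Learning Problem).** A *learning problem* is a non-empty set $\mathcal F\subseteq[0,1]^{\mathcal Z}$, consisting of the loss functions of the available models. Its *Bayes risk* is
$$B(w)=\inf_{f\in\mathcal F}\langle w,f\rangle .$$

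Thus $B$ is the support function of the constrained superprediction set, and problems can be compared through it (Iacovissi et al., 2026). It is concave and positively homogeneous, hence superadditive. It also satisfies
$$0\le B(w)\le B(w+w')\le B(w)+|w'|,$$
so it is 1-Lipschitz in $\ell_1$. By Jensen's inequality, a mean-preserving spread of a random weight cannot increase its expected Bayes risk.

Let $\overline{\mathcal F}$ be the closed convex hull of $\mathcal F$ in the product topology. It is compact and has the same Bayes risk as $\mathcal F$.

**Definition 2.2 (Minimax Risk and Regret).** The *minimax excess risk* is
$$M_n=\inf_{\hat f:\mathcal Z^n\to\overline{\mathcal F}}\ \sup_P\Big(\mathbb E_{S\sim P^n}\langle P,\hat f(S)\rangle-B(P)\Big).$$
The *minimax regret* is
$$V_T=\inf\ \sup_{z_1,\dots,z_T}\Big(\sum_{t=1}^T f_t(z_t)-B\Big(\sum_{t=1}^T\delta_{z_t}\Big)\Big),$$
where the infimum is over strategies choosing $f_t\in\overline{\mathcal F}$ from $z_1,\dots,z_{t-1}$. The problem is *online learnable* if $V_T=o(T)$.

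Any proper learner, randomized or not, gives an upper bound on $M_n$. On a finite $\mathcal Z$, playing in $\overline{\mathcal F}$ means randomizing over $\mathcal F$, up to an arbitrarily small error. On infinite spaces the closure removes a purely topological obstruction. For instance, $\{\mathbf 1[z>m]:m\in\mathbb N\}$ has rate $O(1/n)$ on $\mathbb N$, but an online learner needs the limit $m\to\infty$.

**Lemma 2.3 (Dual Form of the Regret; Abernethy et al., 2009).**
$$V_T=\sup\ \mathbb E\Big[\sum_{t=1}^T B(P_t)-B\Big(\sum_{t=1}^T\delta_{Z_t}\Big)\Big].$$
The supremum is over processes $Z_1,\dots,Z_T$ taking finitely many values, and $P_t$ is the law of $Z_t$ given the past.

*Proof.* Strategies form a compact convex set, on which the regret for each sequence is continuous and affine. By compactness, $V_T$ is the supremum of the values obtained by restricting the adversary to finitely many sequences. Apply the minimax theorem to each restriction. Against a fixed process, the best response in round $t$ has conditional risk $B(P_t)$. ∎

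> **Running Example (The Learning Problem).** Let $\mathcal Z=[0,1]\times\{0,1\}$, and let the models be the non-decreasing maps $h:[0,1]\to[0,1]$. For $\tau\in(0,1]$, use the loss $(1-\tau)|h(x)-y|+\tau(h(x)-y)^2$. Then $M_n=O(n^{-2/3})$, but $V_T\ge T/4$.

## 3 A Counterexample at a Nearly Fast Rate

In general, even an exponent arbitrarily close to one does not imply online learnability.

Let $\mathcal Z$ be the set of finite binary strings, and write $v\preceq x$ if $v$ is a prefix of $x$. A model is a distribution $\pi$ on $\mathcal Z$. Define
$$q_\pi(v)=\pi\{x:v\preceq x\},\qquad g(t)=t-\tfrac t2\ln t,\qquad f_\pi(v)=1-g(q_\pi(v)).$$
The function $g$ is concave and increases from $g(0)=0$ to $g(1)=1$.

**Proposition 3.1.** For this problem, empirical risk minimization has expected excess risk $O(\log^4 n/n)$ uniformly over distributions, while $V_T\ge T/4$.

*Proof.* Since $q_\pi(v0)+q_\pi(v1)\le1$, every $f\in\overline{\mathcal F}$ satisfies
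$$\max\{f(v0),f(v1)\}\ge1-g(1/2)>1/4.$$
The adversary starts from the empty string and repeatedly appends the bit with the larger loss. The point mass on the final string has zero loss throughout. The statistical bound is proved in Appendix B. ∎

## 4 Fast Rates Limit the Effect of Noise

Call $\psi:[0,\infty)\to[0,\infty)$ an *envelope* of a problem if it is concave and non-decreasing, and
$$M_k\le\frac{\psi(k+1)}{k+1}\qquad\text{for all }k\ge0.$$
A rate $o(\log n/n)$ gives an envelope $\psi(x)=o(\log x)$. Indeed, for each $a>0$ some function $a\ln(1+x)+b_a$ with $b_a\ge0$ is an envelope, and we take the infimum over $a$. Likewise, a rate $o(n^{-2/3})$ gives an envelope $\psi(x)=o(x^{1/3})$.

Throughout this section the problem has envelope $\psi$. We write $\mathrm{Poi}(w)$ for the random weight with independent Poisson coordinates of means $w(z)$.

**Lemma 4.1 (Posterior Means).** Let $\mu$ be an integrable random weight on a fixed finite set, and let $N\sim\mathrm{Poi}(\mu)$ given $\mu$. For every $\sigma$-field $\mathcal G\supseteq\sigma(N)$,
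$$\mathbb E B(\mathbb E[\mu\mid\mathcal G])-\mathbb EB(\mu)\le\psi(\mathbb E|\mu|).$$

*Proof.* By Jensen's inequality we may assume $\mathcal G=\sigma(N)$. Given $\mu$ and $K=|N|$, the points of $N$ in random order are an i.i.d. sample from $\mu/|\mu|$. Let $\hat f$ be the output of a nearly minimax learner on this sample. Then
$$\mathbb E\langle\mu,\hat f\rangle=\mathbb E\langle\mathbb E[\mu\mid N],\hat f\rangle\ge\mathbb EB(\mathbb E[\mu\mid N]).$$
So the quantity to be bounded is at most $\mathbb E[|\mu|M_K]$. If $K$ is Poisson with mean $x$, then
$$x\,\mathbb E\frac{\psi(K+1)}{K+1}\le\mathbb E\psi(K)\le\psi(x).$$
Take $x=|\mu|$ and use concavity once more. ∎

The next lemma runs the learner on an empirical distribution, a device used by Shalev-Shwartz et al. (2010). Define the non-decreasing function
$$G(x)=1+2\sum_{j\ge0:\ 2^j<x}\psi(x/2^j).$$
If $\psi(x)=o(x^{1/3})$, then $G(x)=o(x^{1/3})$.

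**Lemma 4.2 (Poisson Noise).** For every weight $w$,
$$0\le B(w)-\mathbb EB(\mathrm{Poi}(w))\le G(|w|).$$

*Proof.* Write $D(w)$ for the difference, which is non-negative by Jensen's inequality. Let $c=\ln2$ and $\mu=c\,\mathrm{Poi}(w)$. Generate $N$ by letting each point of $\mathrm{Poi}(w)$ emit a Poisson number of observations with mean $c$. Let $\mathcal G$ reveal the points that emitted something, with their counts.

These points form a weight $S\sim\mathrm{Poi}(w/2)$, independent of the remaining points. Hence $\mathbb E[\mu\mid\mathcal G]=c(S+w/2)$. Superadditivity and Lemma 4.1 give
$$c\,\big(D(w)-D(w/2)\big)\le\psi(c|w|)\le\psi(|w|).$$
Iterate until the mass is at most one, and use $D(w)\le|w|$. ∎

**Lemma 4.3 (Sign Noise).** Let $w=w_0+\sum_i(w_i^++w_i^-)$ be a finite sum of weights. Suppose that $|w_i^\pm|\ge1$ and $0\le d_i\le\frac18\sqrt{|w_i^\pm|}$ for both signs. For independent uniform signs $\sigma_i$,
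$$B(w)-\mathbb EB\Big(w+\sum_i\sigma_id_i\Big(\frac{w_i^+}{|w_i^+|}-\frac{w_i^-}{|w_i^-|}\Big)\Big)\le G(|w|).$$

*Proof.* If $K$ is Poisson with mean $m\ge1$, Hölder's inequality gives
$$\mathbb E|K-m|\ge \frac{m^{3/2}}{(m+3m^2)^{1/2}}\ge\frac{\sqrt m}2.$$
Therefore $\mathrm{Cov}(\mathbf 1[K>m],K)\ge\sqrt m/4$.

Generate $\mathrm{Poi}(w)$ as a sum of independent pieces, and let $K_i^\pm$ be the number of points coming from $w_i^\pm$. Rescaling the centered indicators gives functions $\chi_i^\pm$ of $K_i^\pm$ with
$$|\chi_i^\pm|\le1,\qquad\mathbb E\chi_i^\pm=0,\qquad\mathbb E[\chi_i^\pm K_i^\pm]=2d_i.$$
Draw the signs $\sigma_i$ conditionally independently, with conditional means $(\chi_i^+-\chi_i^-)/2$. They are independent and uniform, and $\mathbb E[K_i^\pm\mid\sigma]=|w_i^\pm|\pm\sigma_id_i$. The perturbed weight in the statement is thus $\mathbb E[\mathrm{Poi}(w)\mid\sigma]$. Apply Jensen's inequality and Lemma 4.2. ∎

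At rate $1/n$, the function $G$ loses a logarithm relative to $\psi$. Gamma noise avoids this loss at large scales. Let $\Gamma_\theta(w)$ have independent Gamma coordinates with means $w(z)$ and scale $\theta$. We use two standard facts.

- Coordinate $z$ is the sum of the points, called *jumps*, of a Poisson process on $(0,\infty)$ with intensity $(w(z)/\theta)\,y^{-1}e^{-y/\theta}$.
- Increasing the scale at a fixed mean is a mean-preserving spread. This holds because $X_a/a$ is a reverse martingale for a Gamma process $(X_a)$.

**Lemma 4.4 (Gamma Noise).** If $|w|=n\ge3$ and $\theta$ is a positive integer, then
$$B(w)-\mathbb EB(\Gamma_\theta(w))\le8\theta\,\psi(n)+1+G(n)\ln n.$$

*Proof.* Write $D_\theta$ for the left side, for any real $\theta>0$.

First let $\theta=1$ and $L=\ln n$. Delete the jumps larger than $L$. Replace every other jump $y$ by $L$ with probability $y/L$, and by zero otherwise. Neither operation increases the expected Bayes risk, and the result is $L\,\mathrm{Poi}((1-1/n)w/L)$. Lemma 4.2 gives $D_1\le1+G(n)\ln n$.

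It remains to prove $D_\theta\le D_{\theta-1/8}+\psi(n)$ for real $\theta\ge1$. Apply Lemma 4.1 to $\mu=\Gamma_\theta(w)$, and put $u=\theta/(1+\theta)$. A coordinate with shape $a$ and observed count $K$ has posterior mean $u(a+K)$. Spread this value into a Gamma variable $Y$ of shape $2(a+K)$ and scale $u/2$. Since $\mathbb Ez^K=(1+\theta(1-z))^{-a}$,
$$\mathbb Ee^{-tY}=\big((1+\theta)(1+tu/2)^2-\theta\big)^{-a}=(1+\theta_+t)^{-a}(1+\theta_-t)^{-a},$$
where $\theta_\pm=\theta(1\pm\sqrt u)/2$. So $Y$ is distributed as a sum of independent Gamma variables with scales $\theta_+$ and $\theta_-$.

Now $\theta_-=u/(2+2\sqrt u)\ge1/8$, so $\theta_-\le\theta_+\le\theta-1/8$. Raise both scales to $\theta-1/8$, keeping the means, independently in every coordinate. This exhibits $\Gamma_{\theta-1/8}(w)$ as a mean-preserving spread of the posterior mean. Lemma 4.1 now gives the recursion. ∎

## 5 Bayes Risks on Ordered Families

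We next study the Bayes risk on long families of points when only their order matters. Passing to such a limit by Ramsey's theorem, and then averaging over blocks, is a construction of Brunel and Sucheston (1974, 1975) in Banach space theory. Alon et al. (2019) use Ramsey's theorem similarly to homogenize private learners.

Let $w=((u_1,v_1),\dots,(u_m,v_m))$ be a sequence of non-negative pairs, with $|u|=\sum_j u_j$, $|v|=\sum_j v_j$ and $|w|=|u|+|v|$.

**Definition 5.1 (Ordered Model).** An *ordered model with envelope $\psi$* is a function $\Lambda$ on such sequences, with two properties.

1. Inserting or deleting a pair $(0,0)$ does not change $\Lambda$.
2. For each length $m$, $\Lambda$ is a pointwise limit of functions
$$w\mapsto\mathbb EB\Big(\sum_{j=1}^m(u_jA_j+v_jC_j)\Big).\tag{5.1}$$
Here $B$ is the Bayes risk of a problem with envelope $\psi$, and $A_j,C_j$ are random distributions taking finitely many values.

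For fixed $A_j$ and $C_j$, the function inside the expectation is the Bayes risk of a problem on $2m$ indices. That problem has envelope $\psi$, because a learner can replace each observed index by a draw from the corresponding distribution. By averaging and dominated convergence, $\Lambda$ inherits the properties listed after Definition 2.1 and the bounds of Lemmas 4.2–4.4.

**Lemma 5.2 (Homogeneous Sets).** For every $q$ there is an integer $R(q)$ with the following property. Take any set of $R(q)$ integers. To each subset $I$ of size at most $q$, attach a positively homogeneous, 1-Lipschitz function of $d_{|I|}\le2|I|$ non-negative variables. Then there is a subset $J$ of size $q$ such that the functions attached to equally large subsets of $J$ differ by at most $|w|/q$ at every $w$.

*Proof.* On the simplex, these functions form a totally bounded set in the uniform norm. Partition it into finitely many parts of diameter at most $1/q$, and color $I$ by the part containing its function. Apply the finite Ramsey theorem for each subset size in turn. ∎

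We call such a $J$ *homogeneous*. Given one for every $q$, the Arzelà–Ascoli theorem yields a subsequence along which the attached functions converge, for every subset size.

### 5.1 Profiles

From now on assume $\psi(x)=o(x^{1/3})$. A *profile* $p=(u,v)$ is a pair of non-negative step functions on $[0,1]$, with total mass $|p|$. Let $p^{[m]}$ list its pairs of masses on $m$ equal consecutive cells.

Sample independent Poisson processes with intensities $u$ and $v$. Read their points from left to right, writing $\mathsf a=(1,0)$ for a point of the first process and $\mathsf c=(0,1)$ for a point of the second. Call the resulting word $W(p)$.

**Lemma 5.3 (Value of a Profile).** The two limits
$$\Phi(p)=\lim_{m\to\infty}\Lambda(p^{[m]})=\lim_{N\to\infty}\frac1N\mathbb E\Lambda(W(Np))$$
exist and agree. The function $\Phi$ is concave, positively homogeneous, non-decreasing and 1-Lipschitz in $L_1$. If $p$ is constant on each of finitely many consecutive intervals covering $[0,1]$, then $\Phi(p)$ depends only on the ordered list of its pairs of masses on them.

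*Proof.* By Lemma 4.2,
$$0\le\Lambda(p^{[m]})-\frac1N\mathbb E\Lambda(\mathrm{Poi}(Np^{[m]}))\le\frac{G(N|p|)}N.$$
For fixed $N$, the Poisson points eventually occupy distinct cells as $m\to\infty$. The expectation therefore converges to $\mathbb E\Lambda(W(Np))$, by dominated convergence. Letting $N\to\infty$ proves that both limits exist and agree. The first expression gives the listed regularity properties. The second gives the last assertion, since the list of masses determines the law of $W(Np)$. ∎

Let $\varphi(x,y)$ be the value of the constant profile $(x,y)$. For $\eta:[0,1]\to[0,1]$, write $\Phi[\eta]=\Phi(1-\eta,\eta)$.

### 5.2 Sorting Does Not Lower the Bayes Risk

**Proposition 5.4.** If $\psi(x)=o(x^{1/3})$, then for every rational $\alpha\in(0,1)$,
$$\Phi[\mathbf 1_{[\alpha,1]}]\ge\varphi(\alpha,1-\alpha).$$

*Proof.* We flatten the step by a random walk and bound the cost of each move.

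Fix $\gamma\in(0,1/2)$. Take a large integer $k$ with $\alpha k$ an integer, and put $h=1/k$. Let $X_t$ be a simple random walk with steps $\pm h$, started at $\alpha$ and stopped at $\{0,1\}$. Let $\nu_t$ be its law, and set
$$\eta_t(x)=\gamma+(1-2\gamma)\nu_t([0,x]),\qquad t_0=\lceil\gamma^2k^2\rceil,\qquad t_1=\lceil k^2/\gamma\rceil.$$
We have $\mathbb E|X_t-\alpha|\le h\sqrt t$. The walk stops after at most $k^2/4$ steps in expectation, and it stops at $0$ with probability $1-\alpha$. Hence, for large $k$,
$$\|\eta_{t_0}-\mathbf 1_{[\alpha,1]}\|_1\le3\gamma,\qquad\|\eta_{t_1}-(1-\alpha)\|_1\le2\gamma.\tag{5.2}$$

Fix $t\ge t_0$. The atoms of $\nu_t$ in $(0,1)$ are at least $2h$ apart, and each has mass at most $t^{-1/2}\le h/\gamma$. Move each such atom $x$, as a whole, to $x-\sigma_xh$, using independent uniform signs. Let $\eta^\sigma$ be the resulting function. We view it in two ways.

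*As a change of lengths.* The atoms do not cross. So $\eta^\sigma$ takes the same successive values as $\eta_t$, on intervals with the same expected lengths. By Lemma 5.3, we may place these pieces on fixed intervals and let their heights carry the masses. This representation is linear in the lengths, so concavity gives
$$\mathbb E\Phi[\eta^\sigma]\le\Phi[\eta_t].\tag{5.3}$$

*As a change of heights.* Almost everywhere,
$$\eta^\sigma=\eta_{t+1}+\sum_x\sigma_x\frac{(1-2\gamma)\nu_t(x)}2\mathbf 1_{(x-h,x+h)}.$$
These intervals are disjoint, and $\eta_{t+1}$ is constant on each. Scale the profiles by $n=\gamma^3k^3/32$. On each interval, both components of the profile of $\eta_{t+1}$ then have mass at least $2\gamma hn$, which exceeds one for large $k$. The perturbation transfers between them the mass
$$d_x=n(1-2\gamma)\nu_t(x)h\le\frac{nh^2}\gamma=\frac18\sqrt{2\gamma hn}.$$
Apply Lemma 4.3 to the discretized profiles and pass to the limit. This gives
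$$\Phi[\eta_{t+1}]-\mathbb E\Phi[\eta^\sigma]\le G(n)/n.\tag{5.4}$$

Adding (5.3) and (5.4) over $t$ yields
$$\Phi[\eta_{t_1}]-\Phi[\eta_{t_0}]\le t_1G(n)/n.$$
For fixed $\gamma$ we have $t_1=O(n^{2/3})$, so the right side tends to zero as $k\to\infty$. By (5.2), $\varphi(\alpha,1-\alpha)-\Phi[\mathbf 1_{[\alpha,1]}]\le10\gamma$. Let $\gamma\to0$. ∎

## 6 From Fast Rates to Online Learnability

**Theorem 6.1 (Fast Rates Imply Online Learnability).** Let $\rho_n=o(\log n/n)$. Then
$$\sup\big\{V_T(\mathcal F):M_n(\mathcal F)\le\rho_n\text{ for all }n\ge1\big\}=o(T),$$
where the supremum is over all learning problems on all spaces. In particular, every problem with proper rate $O(1/n)$ is online learnable.

*Proof.* These problems share an envelope $\psi(x)=o(\log x)$. Suppose the claim fails. By Lemma 2.3, there is $\varepsilon\in(0,1)$ such that, for arbitrarily large $T$, one of the problems has a process $Z=(Z_1,\dots,Z_T)$ with
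$$\sum_te_t-\mathbb EB\Big(\sum_t\delta_{Z_t}\Big)\ge\varepsilon T,\qquad e_t=\mathbb EB(P_t).\tag{6.1}$$

**Step 1: an ordered model.** For times $s_1<t_1<\dots<s_m<t_m$, define a *comb* as follows. Draw $Z$. Conditionally independently for each $j$, let $Z^{(j)}$ agree with $Z$ through time $s_j$ and then continue afresh according to the law of the process. Set
$$A_j=\delta_{Z_{t_j}},\qquad C_j=\delta_{Z^{(j)}_{t_j}}.$$
We call $(s_j,t_j)$ a *slot*. Attach the function (5.1) to this set of $2m$ times. Attach $w\mapsto e_tw$ to each singleton $\{t\}$, and the zero function to the other sets of odd size.

For each large $q$, choose an instance of (6.1) with $T\ge qR(q)$. Repeated use of Lemma 5.2 partitions all but fewer than $R(q)$ times into homogeneous sets of size $q$. By superadditivity, one of these sets $J$ satisfies
$$\frac1q\sum_{t\in J}e_t-\frac1q\mathbb EB\Big(\sum_{t\in J}\delta_{Z_t}\Big)\ge\varepsilon-\frac1q.\tag{6.2}$$
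Pass to a subsequence along which the attached functions converge. The numbers $e_t$, $t\in J$, converge to some $e$, and the comb functions converge to some $\Lambda$. Deleting a slot of weight zero leaves a smaller comb in $J$, so $\Lambda$ is an ordered model.

**Step 2: $\varphi(0,1)\ge\varphi(1,0)+\varepsilon$.** Fix $m$. Remove the first element of $J$, cut the rest into consecutive groups of $2m$, and split each full group into its odd and even positions. Each resulting set can serve as $\{t_1,\dots,t_m\}$ for a comb in $J$, and at most $2m$ times are left over. Superadditivity and (6.2) give $\Lambda(\mathsf a^m)/m\le e-\varepsilon$. Hence $\varphi(1,0)\le e-\varepsilon$.

Now take a comb with $k$ slots. Let $Q_j$ be the law of $Z_{t_j}$ given $Z_1,\dots,Z_{s_j}$, and let $\bar Q=k^{-1}\sum_jQ_j$. Since $Q_j$ is a conditional expectation of $P_{t_j}$, concavity gives $\mathbb EB(\bar Q)\ge k^{-1}\sum_je_{t_j}$.

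Let $K_j$ be independent Poisson variables with mean $N/k$, independent of the comb. Given $Z$, we can couple $\sum_jK_jC_j$ with $\mathrm{Poi}(N\bar Q)$ so that they agree whenever all $K_j\le1$. For fixed $N$, the expected mass on the complementary event tends to zero as $k\to\infty$, uniformly in $q$. Jensen's inequality and Lemma 4.2 therefore give
$$\mathbb EB\Big(\frac1k\sum_jC_j\Big)\ge\frac1N\mathbb EB\Big(\sum_jK_jC_j\Big)\ge\mathbb EB(\bar Q)-\frac{G(N)}N-o_k(1).$$
Let $q$, then $k$, then $N$ tend to infinity. This yields $\varphi(0,1)\ge e$.

**Step 3: one alternative can be fitted for free.** We claim that if $w$ has length $m$ and $u_j=0$ for all $j\ge i$, then
$$\Lambda(w)\le\varphi(|u|+v_i,\ |v|-v_i).\tag{6.3}$$

View the comb from the trajectory $\tilde Z=Z^{(i)}$, which has the same law as $Z$. The points $A_j$ with $j<i$, and the point $C_i$, lie on $\tilde Z$. For $j\ne i$, conditionally on $\tilde Z$, the point $C_j$ is distributed as the value at time $t_j$ of a fresh continuation of $\tilde Z$ from time $s_{\min(i,j)}$.

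Take $k$ consecutive disjoint groups of $2m$ times in $J$, and draw a single trajectory $\tilde Z$. Independently for each group, draw a comb on its times, conditioned on its $i$-th continuation being $\tilde Z$. Let $\mu_l=\sum_j(u_jA_j+v_jC_j)$ be the weight of the $l$-th comb, and let $\bar\mu=k^{-1}\sum_l\mu_l$. Each comb has the correct marginal law, so concavity and Lemma 4.2 give
$$\Lambda(w)-o_q(1)\le\mathbb EB(\bar\mu)\le\frac1N\mathbb EB(\mathrm{Poi}(N\bar\mu))+\frac{G(N|w|)}N.\tag{6.4}$$

Generate $\mathrm{Poi}(N\bar\mu)$ by a Poisson number of selections, independent of the combs. Each selection picks a uniform group, and one of that group's $2m$ points with probability proportional to $w$. As $k\to\infty$, the selected groups are distinct with probability tending to one.

On that event the selected points are conditionally independent given $\tilde Z$. They therefore have the joint law of points of a single comb built on $\tilde Z$. A point lying on $\tilde Z$ is a letter $\mathsf a$ in its slot $(s_j,t_j)$. Any other point is a letter $\mathsf c$ in the slot $(s_{\min(i,j)},t_j)$ of its group. The letters are i.i.d., and $\mathsf a$ has probability $(|u|+v_i)/|w|$.

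Consequently, as $q\to\infty$ and then $k\to\infty$, the expectation on the right of (6.4) converges to $\mathbb E\Lambda(W(Np))$ for the constant profile $p=(|u|+v_i,|v|-v_i)$. Letting $N\to\infty$ proves (6.3).

**Step 4: the heaviest alternative.** Choose a rational $\beta\in(0,\varepsilon/2]$, and put $\alpha=1-\beta$. By concavity and homogeneity there are numbers $\xi_{\mathsf a},\xi_{\mathsf c}$ with
$$\varphi(x,y)\le\xi_{\mathsf a}x+\xi_{\mathsf c}y\quad\text{for all }x,y\ge0,$$
and with equality at $(\alpha,\beta)$. Set $\kappa=\xi_{\mathsf c}-\xi_{\mathsf a}$. By Step 2,
$$\alpha\kappa=\xi_{\mathsf c}-\varphi(\alpha,\beta)\ge\varphi(0,1)-\varphi(1,0)-\beta\ge\varepsilon/2.$$

Let $p=(\mathbf 1_{[0,\alpha)},\mathbf 1_{[\alpha,1]})$ and $w_m=np^{[m]}$, with $\alpha m$ an integer. Proposition 5.4 gives
$$\lim_m\Lambda(w_m)\ge n\varphi(\alpha,\beta).$$
Put $\theta=\lceil\sqrt n\rceil$, and write $\Gamma_\theta(w_m)=((u_j,v_j))_j$. Every slot with $u_j>0$ precedes every slot with $v_j>0$. Applying (6.3) at the largest $v_i$ gives
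$$\mathbb E\Lambda(\Gamma_\theta(w_m))\le n\varphi(\alpha,\beta)-\kappa\,\mathbb E\max_iv_i.$$

Let $x=\frac13\ln n$. The number of jumps exceeding $\theta x$ among the $v$-coordinates is Poisson. Its mean does not depend on $m$ and equals
$$\frac{\beta n}\theta\int_x^\infty\frac{e^{-y}}y\,dy\ \ge\ \frac{\beta n}\theta\cdot\frac{e^{-x}}{x+1}\ \longrightarrow\ \infty.$$
Thus $\mathbb E\max_iv_i\ge(1-o(1))\,\theta x$. Let $m\to\infty$ and compare with Lemma 4.4:
$$(1-o(1))\frac{\kappa\theta\ln n}3\le8\theta\psi(n)+1+G(n)\ln n.$$
Since $G(n)\ln n=o(\theta)$, we obtain $\liminf_n\psi(n)/\ln n\ge\kappa/24>0$. This contradicts $\psi(x)=o(\log x)$. ∎

## 7 The Exact Threshold in Supervised Learning

When one input can carry conflicting labels, Proposition 5.4 suffices on its own.

**Lemma 7.1 (Ladders).** Let $b_0<b_1$. Suppose that for every $m$ there are distributions $A_1,C_1,\dots,A_m,C_m$ with the following properties.

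1. For each $i<m$, $B((A+C)/2)\le b_0$ whenever $A$ is a mixture of $A_1,\dots,A_i$ and $C$ is a mixture of $C_{i+1},\dots,C_m$.
2. For each $j$, $B((A_j+C_j)/2)\ge b_1$.

Then $\limsup_n n^{2/3}M_n>0$.

*Proof.* Otherwise the problem has an envelope $o(x^{1/3})$. Attach (5.1) to each set of indices, apply Lemma 5.2, and pass to an ordered model. Property 1 gives $\Phi[\mathbf 1_{[1/2,1]}]\le b_0$. Property 2 and concavity give $\varphi(1/2,1/2)\ge b_1$. This contradicts Proposition 5.4. ∎

### 7.1 Strictly Proper Losses

**Theorem 7.2.** Let $\mathcal Y$ be finite, and let $\ell:\Delta(\mathcal Y)\times\mathcal Y\to[0,1]$ be continuous and strictly proper. Let $\mathcal H$ be any non-empty class of maps $\mathcal X\to\Delta(\mathcal Y)$, and let $\mathcal F=\{(x,y)\mapsto\ell(h(x),y):h\in\mathcal H\}$. If $M_n=o(n^{-2/3})$, then $\mathcal F$ is online learnable.

*Proof.* Consider a complete binary tree with nodes labeled by pairs $(z,c)\in\mathcal Z\times\mathbb R$. It is *$\gamma$-shattered* if every path has some $f\in\mathcal F$ with $f(z)\ge c+\gamma$ at its right turns and $f(z)\le c-\gamma$ at its left turns. Rakhlin et al. (2015) prove that if the depth of such trees is bounded for each $\gamma>0$, then
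$$\mathbb E\sup_{f\in\mathcal F}\sum_{t\le T}\big(\langle P_t,f\rangle-f(Z_t)\big)=o(T)$$
uniformly over processes. By Lemma 2.3 this implies $V_T=o(T)$. So suppose that, for some $\gamma>0$, arbitrarily deep trees are $\gamma$-shattered. We construct ladders.

We use the standard extraction of an order from a tree (Hodges, 1997; Alon et al., 2019). Pick $f_1$, and color each node according to which interval of a grid of mesh $\gamma/2$ contains $f_1(z)$. A sufficiently deep finitely colored tree contains a deep monochromatic complete subtree. Let $(z_1,c)$ be its root. The interval giving its color is at distance at least $\gamma/2$ from one of $[c+\gamma,\infty)$ and $(-\infty,c-\gamma]$. Keep the corresponding half of the subtree and the functions that turn that way, and repeat. This gives arbitrarily long sequences with
$$|f_i(z_j)-f_j(z_i)|\ge\gamma/2\qquad(i<j).$$

Write $z_j=(x_j,y_j)$, and let $h_i$ be a model with loss function $f_i$. By pigeonholing we may take all $y_j$ equal. Ramsey's theorem for pairs and compactness of the simplex give $p,p'\in\Delta(\mathcal Y)$ with the following property. For every length and tolerance, there are such sequences with $h_i(x_j)$ within the tolerance of $p$ for $j<i$, and of $p'$ for $j>i$. The displayed separation and continuity of $\ell$ imply $p\ne p'$.

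Keep the points with odd index and the models with even index. Set $A_j=\delta_{x_j}\otimes p$ and $C_j=\delta_{x_j}\otimes p'$. The function $H(p)=\sum_yp_y\ell(p,y)$ is strictly concave by strict properness. Property 2 of Lemma 7.1 holds with $b_1=H((p+p')/2)$. For a small enough tolerance, property 1 holds with any fixed $b_0$ strictly between $(H(p)+H(p'))/2$ and $b_1$. This contradicts $M_n=o(n^{-2/3})$. ∎

### 7.2 Comparing Classification with Fast Problems

For two problems on the same space, define
$$\operatorname{dist}(\mathcal F,\mathcal F')=\sup_P|B_{\mathcal F}(P)-B_{\mathcal F'}(P)|.$$
On a finite space, this is the Hausdorff distance in the supremum norm between their closed convex superprediction sets, by the comparison theorem of Iacovissi et al. (2026).

A class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ *shatters* a complete binary tree of inputs if it realizes the labels along every path. Its *Littlestone dimension* is the supremum of the depths of shattered trees.

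**Theorem 7.3 (Characterization of Littlestone Classes).** Let $\mathcal F$ be the zero-one loss class of a non-empty $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. The following are equivalent.

1. $\mathcal H$ has finite Littlestone dimension.
2. For every $\varepsilon>0$, some problem within distance $\varepsilon$ of $\mathcal F$ has $M_n=O(1/n)$.
3. Some problem at distance less than $1/4$ from $\mathcal F$ has $M_n=o(n^{-2/3})$.

*Proof.* Clearly (2) implies (3).

*(3) implies (1).* A class of infinite Littlestone dimension contains thresholds of every length (Hodges, 1997; Alon et al., 2019). That is, for every $m$ there are $x_j$ and $h_i\in\mathcal H$ with $h_i(x_j)=\mathbf 1[j>i]$ for $i,j\le m$. Take $A_j=\delta_{(x_j,0)}$ and $C_j=\delta_{(x_j,1)}$. A problem at distance $r<1/4$ from $\mathcal F$ then satisfies Lemma 7.1 with $b_0=r$ and $b_1=1/2-r$.

*(1) implies (2).* We enlarge and penalize the class so that every distribution has boundedly many near-minimizers. The enlargement is related to the irreducible classes of Ghazi et al. (2021), and the majority argument is that of Malliaris and Shelah (2014).

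Let $d$ be the dimension and let $\varepsilon\in(0,1)$. The VC dimension is at most $d$. So there is $k\ge d+1$ such that the empirical distribution $\hat P_k$ of $k$ observations satisfies $\mathbb EB(\hat P_k)\ge B(P)-\varepsilon$ for every $P$.

Set $\mathcal H_0=\mathcal H$. Let $\mathcal H_{j+1}$ consist of those $h\in\{0,1\}^{\mathcal X}$ that, on every set of at most $k$ points, agree with at least two distinct members of $\mathcal H_j$. Put
$$\delta=\frac\varepsilon{3(d+1)},\qquad\theta=\min\Big\{\delta,\frac1{2k}\Big\},\qquad K_0=\lceil4\theta^{-d}\rceil.$$
We need three facts.

(a) Every $h\in\mathcal H_j$ agrees with a member of $\mathcal H$ on any $k$ points, by induction. Hence $\mathcal H_j$ has Littlestone dimension at most $d$, and $\operatorname{err}_P(h)\ge\mathbb EB(\hat P_k)\ge B(P)-\varepsilon$.

(b) $\mathcal H_{d+1}$ is empty. Indeed, if $h\in\mathcal H_j$ and $|S|+j\le k$, then the members of $\mathcal H$ agreeing with $h$ on $S$ shatter a tree of depth $j$. For the induction step, take two distinct members of $\mathcal H_{j-1}$ that agree with $h$ on $S$, and branch at a point where they differ.

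(c) If $K_0$ members of $\mathcal H_j$ have error at most $r$ under $P$, then some member of $\mathcal H_{j+1}$ has error at most $r+\theta$. To see this, start from these $K_0$ members. While some point splits the family into two parts, each holding at least a fraction $\theta$, pass to a part of strictly smaller Littlestone dimension. This happens at most $d$ times, so at least four members remain. At every point, their majority vote differs from less than a fraction $\theta$ of them. It thus has error at most $r+\theta$, and on any $k$ points it agrees with at least half of them.

For each index $i=(j,h)$ with $h\in\mathcal H_j$, define
$$f_i(x,y)=\mathbf 1[h(x)\ne y]+3\delta(d-j).$$
Fix $P$, and let $L_i=\langle P,f_i\rangle$ and $L^*=\inf_iL_i$. If $K_0$ indices on one level had $L_i\le L^*+\delta$, then (c) would give an index of risk at most $L^*+\delta+\theta-3\delta<L^*$, or would contradict (b). So at most $K=(d+1)K_0$ indices have $L_i\le L^*+\delta$.

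The new models are the finitely supported probability vectors $\pi$ on the indices, with losses
$$f_\pi=\sum_i\pi_if_i+\tfrac\delta2\|\pi\|_2^2\ \in[0,1+\varepsilon].$$
By (a), and since $\mathcal H_0=\mathcal H$, their Bayes risk is within $\varepsilon$ of $B$. The risk minimizer is $\pi_i=(\lambda-L_i)_+/\delta$, where $\lambda\le L^*+\delta$ normalizes the sum. It has at most $K$ non-zero coordinates.

Take two samples of size $n$ that differ in one point. Their empirical risks $L_i$ differ by at most $1/n$. Their minimizers $\pi,\pi'$ are Euclidean projections of the respective vectors $-L/\delta$ onto a common simplex with at most $2K$ vertices. Projections are non-expansive, so $\|\pi-\pi'\|_1\le2K/(\delta n)$.

The loss is 2-Lipschitz in this norm. By the replace-one identity (Bousquet and Elisseeff, 2002), empirical risk minimization has expected excess risk at most $4K/(\delta n)$. Dividing the losses by $1+\varepsilon$ gives a $[0,1]$-valued problem within distance $2\varepsilon$ of $\mathcal F$. ∎

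> **Running Example (Sharpness).** With $\tau=1$ the loss is strictly proper, so $o(n^{-2/3})$ cannot be replaced by $O(n^{-2/3})$ in Theorem 7.2. For general $\tau$, the problem is within distance $\tau/4$ of classification with thresholds, whose Littlestone dimension is infinite. The rate in Theorem 7.3(3) is therefore sharp as well.

## 8 Conclusions and Explanations

We asked whether a fast statistical rate carries an adversarial guarantee. It does, and the table records how fast the rate must be.

| Setting | Rate implying online learnability | Rate that does not |
|---|---|---|
| Any bounded loss | $o(\log n/n)$ | $O(\log^4n/n)$ |
| Continuous strictly proper loss, finitely many labels | $o(n^{-2/3})$ | $O(n^{-2/3})$ |
| Binary classification, through a problem at distance below $1/4$ | $o(n^{-2/3})$ | $O(n^{-2/3})$ |

- *An obstruction to fast rates that convexity does not remove.* Convexifying a class and curving the loss are common ways to improve a rate. For a binary class of infinite Littlestone dimension, such as halfspaces, no modification achieves $o(n^{-2/3})$ while moving the Bayes risk by less than $1/4$.

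- *What the hypotheses exclude.* The rate must hold for all distributions, since thresholds have rate $O(1/n)$ on realizable ones. Properness is needed in Theorem 7.2, since improper aggregation learns thresholds under square loss at rate $O(\log n/n)$ (Rakhlin et al., 2017).

- *What remains open.* The regret bound comes from Ramsey's theorem, and we give neither a useful explicit rate nor an efficient online algorithm. We do not determine the exact logarithmic factor in the first row of the table. The converse in Theorem 7.3 is proved only for binary classification.

## Appendix A. Running Example: Proofs and Explanations

*Statistical rate.* Monotone $[0,1]$-valued functions have $L_2(Q)$ metric entropy $O(1/\epsilon)$ at scale $\epsilon$, uniformly in $Q$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Dudley's integral then bounds the local Rademacher complexity at squared radius $r\ge n^{-2/3}$ by $O(r^{1/4}n^{-1/2})$, so its fixed point is $r^*=O(n^{-2/3})$. For a bounded convex class and a Lipschitz, strongly convex loss, empirical risk minimization has expected excess risk $O(r^*+1/n)$ (Bartlett et al., 2005, Corollary 5.3).

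*Regret.* Every $f\in\overline{\mathcal F}$ satisfies $f(x,0)+f(x,1)\ge1/2$. The adversary plays the midpoint of the interval of thresholds still consistent with the data, with the label that has the larger loss. Some threshold has zero loss on the whole sequence, so $V_T\ge T/4$.

*Distance.* On a finite set, every non-decreasing $[0,1]$-valued function is a mixture of thresholds, including the two constant ones. For binary $y$, the loss $|h(x)-y|$ is affine in $h$, so it has the same Bayes risk as classification with thresholds. The loss of the example differs from it by at most $\tau/4$.

## Appendix B. Proof of the Rate in Proposition 3.1

Fix a sample of $n+1$ strings with multiplicities $w$. Empirical risk minimization maximizes $J(\pi)=\sum_uw(u)g(q_\pi(u))$. Call a sample point a *leaf* if it is not a proper prefix of another sample point.

The sample points that are prefixes of any given string are all prefixes of one leaf. So some maximizer $\pi$ is supported on the leaves. It charges every leaf, because $g'(t)=(1-\ln t)/2$ is infinite at zero. Write $q=q_\pi$.

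By first-order optimality, $\sum_{u\preceq x}w(u)g'(q(u))$ is the same for all leaves $x$. Hence, if $v$ is a sample point or the empty string,
$$\lambda(v)=\sum_{v\preceq u\preceq x}w(u)g'(q(u))$$
does not depend on the leaf $x\succeq v$. For any other string $x\succeq v$ the sum is at most $\lambda(v)$. Here and below, $u$ ranges over sample points. Therefore every model $\pi'$, with $q'=q_{\pi'}$, satisfies
$$\sum_{u\succeq v}w(u)g'(q(u))\big(q(u)-q'(u)\big)\ge\lambda(v)\big(q(v)-q'(v)\big).\tag{B.1}$$

Let $\pi'$ be an empirical risk minimizer after one copy of $v$ is removed, and put $\Delta=g(q(v))-g(q'(v))$. Optimality of $\pi'$ gives $\Delta\ge J(\pi)-J(\pi')$. For $s>0$ and $t\ge0$,
$$g(s)+g'(s)(t-s)-g(t)=\tfrac12\Big(t\ln\frac ts-t+s\Big)\ge\tfrac12(\sqrt s-\sqrt t)^2.$$
Together with (B.1) at the empty string, this yields
$$\sum_uw(u)\big(\sqrt{q(u)}-\sqrt{q'(u)}\big)^2\le2\Delta.\tag{B.2}$$

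Assume $\Delta>0$, so that $d=q(v)-q'(v)>0$. Apply $s-t\le2\sqrt s(\sqrt s-\sqrt t)$ in (B.1), followed by Cauchy–Schwarz and (B.2). We get
$$\lambda(v)^2d^2\le8D\Delta,\qquad D=\sum_{u\succeq v}w(u)g'(q(u))^2q(u).$$
Concavity of $g$ gives $\Delta\le rd$, where $r=g(q(v))/q(v)$. Hence $\Delta\le8r^2D/\lambda(v)^2$.

For a leaf $x$, let $L_x=1+\ln(1/\pi(x))$. Whenever $v\preceq u\preceq x$, both $r$ and $g'(q(u))$ are at most $L_x$. Expanding $q(u)$ over leaves gives $D\le\lambda(v)\sum_{x\succeq v}\pi(x)L_x$, and so
$$\Delta\le\frac8{\lambda(v)}\sum_{x\succeq v}\pi(x)L_x^3.$$

Since $g'\ge1/2$, we have $\lambda(v)\ge\frac12\sum_{v\preceq u\preceq x}w(u)$. Comparison with the harmonic series gives
$$\sum_{v\preceq x}\frac{w(v)}{\lambda(v)}\le2\big(1+\ln(n+1)\big).$$
Also $\sum_x\pi(x)L_x^3=O(\log^3(n+2))$. Indeed, leaves with $\pi(x)\ge(n+2)^{-2}$ have $L_x=O(\log(n+2))$, and each of the at most $n+1$ other leaves contributes $O(\sqrt{\pi(x)})=O(1/(n+2))$.

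Summing $\Delta$ over all $n+1$ removals therefore gives $O(\log^4(n+2))$. By exchangeability, the expected risk of the learner trained on $n$ points equals its expected average leave-one-out loss. This is at most
$$\mathbb EB(\hat P_{n+1})+O\Big(\frac{\log^4(n+2)}{n+1}\Big)\le B(P)+O\Big(\frac{\log^4(n+2)}{n+1}\Big).\qquad∎$$
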